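# A Short Proof of Local Asymptotic Optimality for Treatment Choice with Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the five theorems in which Montiel Olea, Qiu, and Stoye (2026a) obtain locally asymptotically minimax regret treatment rules under partial identification. Every rule in those theorems treats with a probability that is a probit of an affine index. Bounding its regret amounts to placing the identified set between a convex and a concave curve, and optimality is read off from the points of contact. The same index delivers the asymptotics of the plug-in rules, including at the boundaries between regimes. No fixed point theorem, minimax theorem, or least favorable prior is needed.

## 1 Introduction

A policy maker whose data only bound the payoff of a new program has two sources of doubt: the bounds are estimated with error, and they may straddle zero. Montiel Olea, Qiu, and Stoye (2026a; henceforth MQS) construct a Gaussian limit experiment that retains both. Their main result is that explicit plug-in rules are locally asymptotically minimax regret (MMR) optimal. It comes in five parts. Theorem 1 transfers optimality from the limit to the sample. Theorems 2 and 4 solve the limit problem for fully and for directionally differentiable bounds. Theorems 3 and 5 justify the plug-in rules.

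In this paper, we prove all five theorems under their original assumptions. The theorems are due to MQS, and our contribution is the proof. The original argument draws on fourteen lemmas in an online appendix. Ours uses two short lemmas.[^1]

We rely on two ideas. The first is to state regret bounds in terms of the reciprocal normal tail, which is convex. This shortens the two hard steps:

- Theorem 2 requires Nature's two best responses to a threshold rule to be correctly ordered. MQS follow them as the variance changes, analyze large variances, and exclude a crossing. We compare the slopes of two affine functions.
- Theorem 4 requires a threshold rule that is optimal when a constraint on Nature binds. MQS apply Kakutani's theorem to a truncated game and then remove the truncation. We use one first-order condition.

The second idea is to follow the index of a rule rather than the rule itself. The formula for the rule changes between regimes, but the index is continuous in the variance. One application of Slutsky's lemma therefore covers every case of Theorems 3 and 5.

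**Related Literature.** Manski (2007) solves the problem without sampling error. Stoye (2012) finds the probit rule for a symmetric scalar problem. Tetenov (2012) chooses a threshold by equating two maximal regrets. Yata (2021) solves convex centrosymmetric Gaussian problems with the modulus of continuity and the hardest one-dimensional subproblems of Donoho (1994). His theory applies to the game in Theorem 4 but not to the asymmetric game in Theorem 2. Reading a probit rule as a threshold rule with added noise is familiar from this literature. The asymptotic criterion and the plug-in approach follow Hirano and Porter (2009).

Our first-order argument adapts the classical proof that two convex sets of Gaussian means are best tested through their closest pair; see Goldenshluger, Juditsky, and Nemirovski (2015) for a general treatment. Convexity of the reciprocal tail is a consequence of the log-concavity that MQS also exploit. We keep three elementary steps from MQS: the alignment of the gradients of the bounds, the lifting of a reduced mean to a full local parameter, and the supergradient bound, which also appears in Montiel Olea, Qiu, and Stoye (2026b). All three are derived below, and only textbook results are cited without proof.

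**Outline.** Section 2 shows the method in a scalar example. Sections 3 and 4 state the framework and the theorems. Section 5 concludes. Appendix A contains all proofs.

[^1]: Statements, numbering, and comparisons refer to the August 2026 version of MQS. A December 2026 revision, whose appendices we have not examined, allows more general limiting identified sets in Theorem 1. Our proof of that theorem only needs these sets to be nonempty compact intervals.

## 2 Illustrative Example

Write $\phi$ and $\Phi$ for the density and distribution function of $Z\sim\mathcal N(0,1)$, and let $\psi(z):=1/\Phi(-z)$. Since $\phi(z)\psi(z)=\mathbb E[Z\mid Z>z]>\max\{z,0\}$,

$$\psi'=\phi\psi^2>0,\qquad \psi''=\phi\psi^2(2\phi\psi-z)>0. \tag{1}$$

Thus $\psi$ is strictly increasing and strictly convex.

Suppose we observe $Y\sim\mathcal N(\mu,\sigma^2)$ and the payoff lies in $[\mu-k,\mu+k]$. For any $\tau\ge\sigma$, we can add independent normal noise to raise the variance to $\tau^2$ and treat when the sum is nonnegative. This rule treats with probability $\Phi(\mu/\tau)$. Its regret never exceeds $V$ if and only if

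$$-V\psi(-\mu/\tau)\le\mu-k\quad\text{and}\quad\mu+k\le V\psi(\mu/\tau)\qquad\text{for all }\mu.$$

For $V=k/2$ and $\tau=k\sqrt{2/\pi}$, the two lines are the tangents of the two curves at $\mu=0$, so both inequalities hold. No rule has regret below $k/2$ at $\mu=0$ against both payoffs $\pm k$. This solves the problem when $\sigma\le k\sqrt{2/\pi}$.

For larger $\sigma$, take $\tau=\sigma$ and lower $V$ until the curves touch the lines. The upper contact lies to the right of the lower one. A better rule would have to treat more often at the former and less often at the latter, which the Neyman–Pearson lemma forbids. The general proof follows this pattern.

## 3 The Limiting Decision Problem

### 3.1 Setup

The data $Y^n$ are $n$ independent draws from $P_\gamma$, where $\gamma\in M\subseteq\mathbb R^{d_m}$ is point-identified. The payoff of treatment is $U^*\in\mathbb R$. We restate the assumptions of MQS.

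**Assumption 1.** The identified set for $U^*$ is $I(\mu(\gamma))$, for a known map $\mu:\mathbb R^{d_m}\to\mathbb R^{d_\mu}$.

Let $\underline I$ and $\overline I$ be the infimum and supremum of $I$. Put $M_\mu:=\mu(M)$ and $\Theta:=\{(\gamma,U^*):\gamma\in M,\ U^*\in I(\mu(\gamma))\}$. A rule $d_n(Y^n)\in[0,1]$ has regret

$$R(d_n,\theta):=U^*\big(\mathbf 1\{U^*\ge0\}-\mathbb E_\gamma d_n\big),\qquad\theta=(\gamma,U^*).$$

If $\mu$ were known, the MMR value would be $\overline R(\mu)=\big(1/\overline I(\mu)-1/\underline I(\mu)\big)^{-1}$ when $\underline I(\mu)<0<\overline I(\mu)$, and zero otherwise.

**Assumption 2.** The point $\theta_0=(\gamma_0,0)$ is interior to $\Theta$. The point $\mu_0:=\mu(\gamma_0)$ is interior to $M_\mu$, maximizes $\overline R$, and satisfies $\underline I(\mu_0)<0<\overline I(\mu_0)$.

**Assumption 3.** The map $\mu$ is differentiable near $\gamma_0$, with Jacobian $G_0$ at $\gamma_0$. Near $\mu_0$, we have $I=[\underline I,\overline I]$, and the endpoints have Hadamard directional derivatives $\underline I^{(1)}(\mu;\cdot)$ and $\overline I^{(1)}(\mu;\cdot)$.

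**Assumption 4.** The model is differentiable in quadratic mean at $\gamma_0$, with nonsingular Fisher information $\mathbf I_0$.

### 3.2 Local Asymptotic Optimality

Fix $\underline C<0<\overline C$ with $\underline C/\overline C=\underline I(\mu_0)/\overline I(\mu_0)$. The limiting identified set is

$$I_\infty(h)=[\underline I_\infty(h),\overline I_\infty(h)]:=\Big[\underline C+\underline I^{(1)}(\mu_0;G_0h),\ \overline C+\overline I^{(1)}(\mu_0;G_0h)\Big], \tag{2}$$

and $M_h$ is the set of $h$ for which it is nonempty. In the limit game, one observes $\Delta\sim\mathcal N(h,\mathbf I_0^{-1})$. A rule is *MMR optimal* if it attains

$$R^*:=\inf_d\ \sup_{h\in M_h,\ u\in I_\infty(h)}u\big(\mathbf 1\{u\ge0\}-\mathbb E_hd(\Delta)\big), \tag{3}$$

where $d$ ranges over all measurable maps into $[0,1]$. A sequence $d_n$ *matches* $d$ if

$$\mathbb E_{\gamma_0+h/\sqrt n}\,d_n\to\mathbb E_hd(\Delta)\qquad\text{for every }h. \tag{4}$$

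For finite $J\subseteq M_h$, let $\Theta_n(J):=\Theta\cap\{\theta_0+(h,u)/\sqrt n:h\in J,\ u\in I_\infty(h)\}$. A sequence $d_n$ is *locally asymptotically MMR optimal* if

$$\sup_J\ \liminf_{n\to\infty}\ \sup_{\theta\in\Theta_n(J)}\sqrt n\,R(d_n,\theta)=R^*. \tag{5}$$

**Theorem 1.** *Under Assumptions 1–4, every sequence that matches an MMR optimal rule of the limit game is locally asymptotically MMR optimal.*

## 4 Solving the Limit Problem

Throughout, $\hat\gamma$ is a best regular estimator. That is, $\sqrt n(\hat\gamma-\gamma_0)\rightsquigarrow\mathcal N(h,\mathbf I_0^{-1})$ under $\gamma_0+h/\sqrt n$, for every $h$.

### 4.1 Fully Differentiable Bounds

Suppose both bounds are differentiable at $\mu_0$. Let $\hat v:=\nabla\overline I(\mu_0)^\top G_0\Delta$, with mean $v$ and variance $\sigma^2$. Define

$$\kappa_0:=\frac{\underline C^2}{\overline C^2},\qquad z_0:=\Phi^{-1}\Big(\frac{\overline C}{\overline C-\underline C}\Big),\qquad\overline\sigma:=-\frac{\overline C}{\underline C}(\overline C-\underline C)\phi(z_0),\qquad t^*:=-z_0\overline\sigma.$$

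With $D:=\{v:(\kappa_0-1)v\le\overline C-\underline C\}$, consider the following equation in $t$:[^2]

$$\max_{v\in D}\ (\overline C+v)\,\Phi\Big(\frac{t-v}{\sigma}\Big)=\max_{v\in D}\ (-\underline C-\kappa_0v)\,\Phi\Big(\frac{v-t}{\sigma}\Big). \tag{6}$$

**Theorem 2.** *Let Assumptions 1–4 hold, let both bounds be differentiable at $\mu_0$, and let $\sigma>0$.*

*(i) For $\sigma<\overline\sigma$, the rule $\Phi\big((\hat v-t^*)/\sqrt{\overline\sigma^2-\sigma^2}\big)$ is MMR optimal.*

*(ii) For $\sigma\ge\overline\sigma$, equation (6) has a unique solution $t_0=t_0(\sigma)$, and $\mathbf 1\{\hat v\ge t_0\}$ is MMR optimal.*

**Theorem 3.** *In the setting of Theorem 2, let $\hat\sigma$ be consistent for $\sigma$ under $\gamma_0$. Replace $\hat v$ by $\sqrt n\,\nabla\overline I(\mu_0)^\top(\mu(\hat\gamma)-\mu_0)$. Replace $\sigma$ by $\hat\sigma$ everywhere, including in (6) and in the choice between (i) and (ii). The resulting rule is locally asymptotically MMR optimal.*

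[^2]: MQS restrict each maximum to points where its objective is nonnegative. This changes nothing, because both objectives are positive at $0\in D$.

### 4.2 Directionally Differentiable Bounds

**Assumption 5.** The set $\{(\mu(\gamma),U^*):(\gamma,U^*)\in\Theta\}$ is convex and centrosymmetric, and $\overline I(\mu)>\overline I(\mathbf 0)$ for some $\mu\in M_\mu$.

Now $\overline I$ is concave and $\underline I(\mu)=-\overline I(-\mu)$. As MQS observe, the origin is least favorable, since $\overline R(\mu)\le(\overline I(\mu)+\overline I(-\mu))/4\le\overline I(\mathbf 0)/2=\overline R(\mathbf 0)$. We take $\mu_0=\mathbf 0$, so that $\underline C=-\overline C$ and $\overline\sigma=\sqrt{2/\pi}\,\overline C$.

At an interior point of its domain, a finite concave function has a nonempty, compact, convex superdifferential that determines its directional derivative (Rockafellar, 1970, Theorem 23.4). Here this reads

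$$\overline I^{(1)}(\mathbf 0;\mu)=\min_{p\in\partial\overline I(\mathbf 0)}p^\top\mu.$$

Assumption 5 gives $\mathbf 0\notin\partial\overline I(\mathbf 0)$. Suppose $\Sigma_0:=G_0\mathbf I_0^{-1}G_0^\top$ is positive definite. Let $\overline p$ be the unique minimizer of $p^\top\Sigma_0p$ on $\partial\overline I(\mathbf 0)$, and put $s:=(\overline p^\top\Sigma_0\overline p)^{1/2}>0$. Define

$$\overline x:=\arg\max_{x\ge0}\ (\overline C+x)\Phi(-x/s),\qquad\overline t:=\frac{2\overline C}{\underline I^{(1)}(\mathbf 0;\Sigma_0\overline p)-\overline I^{(1)}(\mathbf 0;\Sigma_0\overline p)}\in(0,\infty].$$

In this subsection, $D:=\{\mu:\underline I^{(1)}(\mathbf 0;\mu)-\overline I^{(1)}(\mathbf 0;\mu)\le2\overline C\}$ and $\|\mu\|:=(\mu^\top\Sigma_0^{-1}\mu)^{1/2}$.

**Theorem 4.** *Let Assumptions 1–5 hold with $\mu_0=\mathbf 0$, and let $\Sigma_0$ be positive definite.*

*(i) For $s<\overline\sigma$, the rule $\Phi\big(\overline p^\top G_0\Delta/\sqrt{\overline\sigma^2-s^2}\big)$ is MMR optimal.*

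*(ii) The rule $\mathbf 1\{\overline p^\top G_0\Delta\ge0\}$ is MMR optimal if $s\ge\overline\sigma$ and*

$$\overline x\le\overline t\ \overline I^{(1)}(\mathbf 0;\Sigma_0\overline p). \tag{7}$$

*(iii) In the remaining case, $\mathbf 1\{(\mu^o)^\top\Sigma_0^{-1}G_0\Delta\ge0\}$ is MMR optimal, where $\mu^o$ is the unique maximizer of*

$$r(\mu):=\big(\overline C+\overline I^{(1)}(\mathbf 0;\mu)\big)\Phi(-\|\mu\|)\quad\text{on}\quad\{\mu\in D:\overline I^{(1)}(\mathbf 0;\mu)\ge0\}. \tag{8}$$

**Theorem 5.** *In the setting of Theorem 4, let $\hat\Sigma$ be positive definite and consistent for $\Sigma_0$ under $\gamma_0$. Replace $G_0\Delta$ by $\sqrt n\,\mu(\hat\gamma)$. Replace $\Sigma_0$ by $\hat\Sigma$ everywhere, including in the choice among (i)–(iii). The resulting rule is locally asymptotically MMR optimal.*

## 5 Conclusion

The five rules in Theorems 2 and 4 belong to one family and share one certificate of optimality: two curves that enclose the limiting identified set and touch it. The rules are unchanged, so the applications in MQS carry over as they stand. We have not treated the case that MQS leave open, in which the bounds are only directionally differentiable and centrosymmetry fails.

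## Appendix A: Proofs of Main Results

If a rule treats with probability $\alpha$, its regret at payoff $u$ is $\max\{u(1-\alpha),-u\alpha\}$. Its worst regret over $I_\infty(h)$ is therefore

$$\rho(h,\alpha):=\max\big\{\overline I_\infty(h)(1-\alpha),\ -\underline I_\infty(h)\,\alpha\big\}. \tag{9}$$

Both games of Section 4 will be put in the following form. For some matrix $B$, the statistic $X:=B\Delta$ has mean $\eta:=Bh$ and positive definite variance $\Sigma$. Moreover, $I_\infty(h)=[\underline F(\eta),\overline F(\eta)]$ and $D=\{\underline F\le\overline F\}$.

An *index* is an affine function $\ell(\eta)=w^\top\eta+c$ with $w^\top\Sigma w\le1$. With $Z\sim\mathcal N(0,1)$ independent of everything else, define

$$d_\ell(X):=\Pr\Big\{\ell(X)+\sqrt{1-w^\top\Sigma w}\;Z\ge0\ \Big|\ X\Big\}. \tag{10}$$

This equals $\Phi\big(\ell(X)/\sqrt{1-w^\top\Sigma w}\big)$ if $w^\top\Sigma w<1$, and $\mathbf 1\{\ell(X)\ge0\}$ otherwise. In both cases the variable inside (10) is $\mathcal N(\ell(\eta),1)$, so $\mathbb E_hd_\ell=\Phi(\ell(\eta))$.

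**Lemma 1.** *Let $\ell$ be an index and $V>0$. Suppose that*

$$-V\psi(-\ell)\le\underline F\quad\text{and}\quad\overline F\le V\psi(\ell)\qquad\text{on }D, \tag{11}$$

*with equality at $\eta_-\in D$ and $\eta_+\in D$, respectively. Suppose also that either*

*(a) $\eta_+=\eta_-$, or*

*(b) $w^\top\Sigma w=1$ and $\eta_+-\eta_-=\lambda\Sigma w$ for some $\lambda>0$.*

*Then $d_\ell$ is MMR optimal among all rules based on $\Delta$, and $R^*=V$.*

*Proof.* By (9) and (11), the worst regret of $d_\ell$ is $V$. Put $h_\pm:=\mathbf I_0^{-1}B^\top\Sigma^{-1}\eta_\pm$, so that $Bh_\pm=\eta_\pm$. By the two equalities, a rule $d$ with smaller worst regret would satisfy

$$\mathbb E_{h_+}(d_\ell-d)<0<\mathbb E_{h_-}(d_\ell-d).$$

This is impossible in case (a). In case (b), the likelihood ratio $\Lambda$ of $h_+$ to $h_-$ is proportional to $\exp\{(h_+-h_-)^\top\mathbf I_0\Delta\}=\exp\{\lambda w^\top X\}$. Hence $d_\ell=\mathbf 1\{\Lambda\ge k\}$ for some $k>0$, and we obtain the Neyman–Pearson contradiction

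$$0\le\mathbb E_{h_-}\big[(d_\ell-d)(\Lambda-k)\big]=\mathbb E_{h_+}(d_\ell-d)-k\,\mathbb E_{h_-}(d_\ell-d)<0.\qquad\blacksquare$$

**Lemma 2.** *Assign to each positive definite $\Sigma$ an index whose coefficients $(w,c)$ are continuous in $\Sigma$. Let Assumption 4 hold, let $\hat\Sigma$ be consistent for $\Sigma$ under $\gamma_0$, and let $X_n\rightsquigarrow\mathcal N(Bh,\Sigma)$ under $\gamma_0+h/\sqrt n$ for every $h$. Then (10), computed with $(X_n,\hat\Sigma)$ in place of $(X,\Sigma)$, matches $d_\ell$.*

*Proof.* Under Assumption 4, the laws of $Y^n$ at $\gamma_0+h/\sqrt n$ are contiguous to those at $\gamma_0$ (van der Vaart, 1998, Theorem 7.2 and Example 6.5). So $\hat\Sigma$ and its coefficients $(\hat w,\hat c)$ are consistent for every $h$. By Slutsky's lemma,

$$\hat w^\top X_n+\hat c+\sqrt{1-\hat w^\top\hat\Sigma\hat w}\;Z\ \rightsquigarrow\ \mathcal N(\ell(Bh),1).$$

The expectation of the plug-in rule is the probability that the left side is nonnegative. It converges to $\Phi(\ell(Bh))$. $\blacksquare$

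We also use the maximum theorem for a fixed compact set (Berge, 1963). If the objective is jointly continuous, its maximum is continuous in the parameter, and so is the maximizer if it is always unique. Every unbounded set over which we maximize below is closed and contains the origin. Each objective is positive at the origin, and its positive part vanishes at infinity, locally uniformly in the parameter. Locally, then, the set can be replaced by a fixed compact one, so the maximum is attained and the theorem applies.

### A.1 Proof of Theorem 1

Let $d_n$ match an optimal rule $d$, and fix $J$. Since $\theta_0$ is interior and each $I_\infty(h)$ is bounded, the intersection with $\Theta$ in $\Theta_n(J)$ is redundant for large $n$. Since $J$ is finite and $\rho$ is continuous in $\alpha$, (4) gives

$$\sup_{\theta\in\Theta_n(J)}\sqrt n\,R(d_n,\theta)=\max_{h\in J}\rho\big(h,\mathbb E_{\gamma_0+h/\sqrt n}\,d_n\big)\ \to\ \max_{h\in J}\rho(h,\mathbb E_hd).$$

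The supremum of the right side over $J$ is the worst regret of $d$, which is $R^*$. $\blacksquare$

### A.2 Proof of Theorem 2

By Assumption 2, $1/\overline I-1/\underline I$ has a local minimum at $\mu_0$. Its gradient vanishes there, so $\nabla\underline I(\mu_0)=\kappa_0\nabla\overline I(\mu_0)$. The game thus has the required form, with

$$X=\hat v,\qquad\Sigma=\sigma^2,\qquad\underline F(v)=\underline C+\kappa_0v,\qquad\overline F(v)=\overline C+v.$$

**Step 1: Two tangent lines.** Put $V_0:=(1/\overline C-1/\underline C)^{-1}$ and $\ell_0(v):=(v-t^*)/\overline\sigma=z_0+v/\overline\sigma$. The definitions give

$$V_0\psi(z_0)=\overline C,\qquad V_0\psi(-z_0)=-\underline C,\qquad\overline\sigma=\overline C^2\phi(z_0)/V_0.$$

By (1), it follows that $V_0\psi'(z_0)=\overline\sigma$ and $V_0\psi'(-z_0)=\kappa_0\overline\sigma$. Hence $\underline F$ and $\overline F$ are the tangents at $v=0$ of $-V_0\psi(-\ell_0)$ and $V_0\psi(\ell_0)$. Since $\psi$ is convex,

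$$-V_0\psi(-\ell_0)\le\underline F\quad\text{and}\quad\overline F\le V_0\psi(\ell_0)\qquad\text{on }\mathbb R, \tag{12}$$

with equality at $0$. For $\sigma\le\overline\sigma$, the function $\ell_0$ is an index, and $d_{\ell_0}$ is optimal by Lemma 1(a). This proves (i).

**Step 2: The threshold.** Both sides of (6) are positive and continuous in $(t,\sigma)$. Because the maxima are attained, the left side is strictly increasing in $t$ and the right side is strictly decreasing. The bound $\Phi(z)\le e^z$ shows that the left side vanishes as $t\to-\infty$ and the right side vanishes as $t\to\infty$. Their difference therefore has a unique zero $t_0(\sigma)$. It changes sign strictly there, so $t_0$ is continuous in $\sigma$.

**Step 3: The order of the contacts.** Let $\sigma\ge\overline\sigma$ and $\ell(v):=(v-t_0)/\sigma$. Let $V$ be the common value in (6) at $t_0$, attained at $v_+$ on the left and $v_-$ on the right. By construction, (11) holds with contacts $v_\pm$. At $v=0$ it gives $V/\overline C\ge\Phi(-\ell(0))$ and $-V/\underline C\ge\Phi(\ell(0))$. Adding these yields $V\ge V_0$. So, by (12),

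$$V\psi(\ell(v_+))=\overline F(v_+)\le V\psi(\ell_0(v_+)),\qquad V\psi(-\ell(v_-))=-\underline F(v_-)\le V\psi(-\ell_0(v_-)).$$

Since $\psi$ is strictly increasing,

$$(\ell_0-\ell)(v_-)\le0\le(\ell_0-\ell)(v_+).$$

The function $\ell_0-\ell$ has slope $1/\overline\sigma-1/\sigma$. If $\sigma>\overline\sigma$, the slope is positive, so $v_-\le v_+$ and Lemma 1 applies. If $\sigma=\overline\sigma$, the function is constant and hence zero. Then $t_0(\overline\sigma)=t^*$, and Step 1 applies. This proves (ii). $\blacksquare$

### A.3 Proof of Theorem 3

Since $t_0(\overline\sigma)=t^*$, both rules in Theorem 2 have index $(v-t_0(\tau))/\tau$, where $\tau:=\max\{\sigma,\overline\sigma\}$. Its coefficients are continuous in $\sigma$. By the delta method, $\sqrt n\,\nabla\overline I(\mu_0)^\top(\mu(\hat\gamma)-\mu_0)\rightsquigarrow\mathcal N(v,\sigma^2)$ for every $h$. Apply Lemma 2 and Theorem 1. $\blacksquare$

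### A.4 Proof of Theorem 4

Here $X=G_0\Delta$, $\Sigma=\Sigma_0$, $\overline F(\mu)=\overline C+\overline I^{(1)}(\mathbf 0;\mu)$, and $\underline F(\mu)=-\overline F(-\mu)$. Since $\overline F$ is finite and concave, $D$ is closed, convex, and symmetric, with $\mathbf 0$ in its interior. For a linear index, the first inequality of (11) at $\mu$ is the second at $-\mu$. We therefore check only the second and take $\eta_-=-\eta_+$.

We use two bounds. The first holds because $\overline p\in\partial\overline I(\mathbf 0)$, and the second is the tangent inequality for $\psi$ at zero:

$$\overline F(\mu)\le\overline C+\overline p^\top\mu,\qquad\overline C+x\le\tfrac12\overline C\,\psi(x/\overline\sigma)\quad(x\in\mathbb R). \tag{13}$$

**Step 1: The maximizers of $r=\overline F/\psi(\|\cdot\|)$.** The function $\psi(\|\cdot\|)$ is strictly convex. For two points of different norm, this follows from (1). For distinct points of equal norm, it holds because their midpoint has smaller norm.

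It follows that $r$ has exactly one maximizer on any closed convex set containing $\mathbf 0$. Indeed, if $V>0$ is the maximum, every maximizer minimizes the strictly convex function $V\psi(\|\cdot\|)-\overline F$. Let $\mu^o$ be the maximizer on $D$. It satisfies $\overline F(\mu^o)\ge2r(\mu^o)\ge2r(\mathbf 0)=\overline C$, so it is also the unique solution of (8).

The first-order condition for $\overline p$ is $p^\top\Sigma_0\overline p\ge s^2$ for all $p\in\partial\overline I(\mathbf 0)$. Hence $\overline I^{(1)}(\mathbf 0;\Sigma_0\overline p)=s^2$. With $q:=\Sigma_0\overline p/s^2$, we get $\|q\|=1/s$ and

$$r(xq)=(\overline C+x)\Phi(-x/s)\qquad(x\ge0). \tag{14}$$

So $\overline x$ is well defined, and $\overline\mu:=\overline xq$ maximizes $r$ on this ray. By (13) and the Cauchy–Schwarz inequality, $\overline F(\mu)\le\overline C+s\|\mu\|$, which means $r(\mu)\le r(s\|\mu\|q)$. Thus $\overline\mu$ maximizes $r$ on the whole space. Condition (7) reads $\overline x/s^2\le\overline t$, which says exactly that $\overline\mu\in D$. In that case $\mu^o=\overline\mu$.

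**Step 2: The case $s\le\overline\sigma$.** Here $\ell(\mu):=\overline p^\top\mu/\overline\sigma$ is an index. By (13), $\overline F\le\frac12\overline C\psi(\ell)$, with equality at $\mathbf 0$. So $d_\ell$ is optimal by Lemma 1(a). By (13) and (14), $r(xq)\le\overline C/2=r(\mathbf 0)$ for $x\ge0$, so $\overline x=0$ and (7) holds. Thus $d_\ell$ is the rule that the theorem prescribes, in (i) if $s<\overline\sigma$ and in (ii) if $s=\overline\sigma$.

**Step 3: The case $s>\overline\sigma$.** The derivative of (14) at zero is $\frac12(1-\overline\sigma/s)>0$. Since $\mathbf 0$ is interior to $D$, we have $\mu^o\ne\mathbf 0$. Put

$$V:=r(\mu^o),\qquad w:=\Sigma_0^{-1}\mu^o/\|\mu^o\|,\qquad H(\mu):=V\psi(w^\top\mu)-\overline F(\mu).$$

The function $H$ is convex, and $H(\mu^o)=0$. At $\mu^o$, the functions $w^\top\mu$ and $\|\mu\|$ have the same value and gradient. So $H$ differs by $o(\|\mu-\mu^o\|)$ from $V\psi(\|\mu\|)-\overline F(\mu)$, which is nonnegative on $D$. For any $\mu\in D$, convexity of $H$ and $D$ now gives

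$$H(\mu)\ \ge\ \frac{H\big(\mu^o+\varepsilon(\mu-\mu^o)\big)}{\varepsilon}\ \ge\ o(1)\qquad\text{as }\varepsilon\downarrow0.$$

Hence (11) holds for $\ell(\mu)=w^\top\mu$, with contacts $\pm\mu^o$. Since $w^\top\Sigma_0w=1$ and $2\mu^o=2\|\mu^o\|\Sigma_0w$, Lemma 1(b) shows that $\mathbf 1\{w^\top X\ge0\}$ is optimal. This is the rule in (iii). If (7) holds, then $\mu^o=\overline xq$ and $w=\overline p/s$, which gives the rule in (ii). $\blacksquare$

### A.5 Proof of Theorem 5

The sets $\partial\overline I(\mathbf 0)$ and $D$ do not depend on $\Sigma_0$. By the maximum theorem, the unique optimizers $\overline p$, $\overline x$, and $\mu^o$ are continuous in $\Sigma_0$, and hence so are $s$ and $\overline\mu$. By Section A.4, the rule in Theorem 4 has index $w^\top\mu$, where

$$w=\frac{\overline p}{\max\{s,\overline\sigma\}}\quad\text{if }\overline\mu\in\operatorname{int}D,\qquad\qquad w=\frac{\Sigma_0^{-1}\mu^o}{\|\mu^o\|}\quad\text{if }s>\overline\sigma.$$

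These two open conditions cover all positive definite $\Sigma_0$, because $s\le\overline\sigma$ implies $\overline\mu=\mathbf 0$. So $w$ is continuous in $\Sigma_0$. By the delta method, $\sqrt n\,\mu(\hat\gamma)\rightsquigarrow\mathcal N(G_0h,\Sigma_0)$ for every $h$. Apply Lemma 2 and Theorem 1. $\blacksquare$
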